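# Resilient Sensor Placement with RBF Kernels: Tight Approximation Limits in Every Fixed Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place $\alpha$ sensors in a Gaussian process with the RBF kernel when an attacker will then remove $\beta$ of them. Tzoumas, Gatsis, Jadbabaie and Pappas singled out this application as one where, thanks to low curvature, resilient submodular maximization can be solved almost exactly. We determine its worst-case approximability. For every fixed dimension $d\ge2$ and $r=\alpha-\beta$ surviving sensors, we give a polynomial-time algorithm that obtains a fraction $\Omega(r^{-(1-1/d)})$ of the optimal resilient information gain. We prove that this order is optimal unless P = NP, so there is no constant-factor approximation even in the plane. For the entropy objective in the plane with curvature at most $\kappa$, it is NP-hard to guarantee any constant above $1-\kappa$, although every choice of $\alpha$ sensors guarantees $1-\kappa$. The algorithm allows any $\beta<\alpha$ and any signal-to-noise ratio. The hard instances have fixed $r$ and a signal-to-noise ratio polynomial in the number of candidate locations.

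## I. Introduction

A designer who monitors a spatial field with sensors that may be attacked faces questions such as:

- *(Placement)* Which locations stay informative after the worst loss of sensors?
- *(Structure)* Does a smooth field on a low-dimensional domain make these locations easy to find?
- *(Curvature)* If the objective is nearly additive, how much can an algorithm gain over an arbitrary choice?

The first question is an instance of

$$\max_{\mathcal A\subseteq\mathcal V,\ |\mathcal A|\le\alpha}\ \ \min_{\mathcal B\subseteq\mathcal A,\ |\mathcal B|\le\beta} f(\mathcal A\setminus\mathcal B),\tag{1}$$

where $f$ is the information gain or the entropy of the measurements [2]. Without attacks, the greedy algorithm guarantees $1-1/e$ of the optimum [3].

Problem (1) was posed for monotone submodular $f$ in [4]. The paper closest to ours is [1], which proves the ratio

$$\max\Big(1-\kappa_f,\frac1{\beta+1}\Big)\frac{1-e^{-\kappa_f}}{\kappa_f}$$

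for every $\beta$, where $\kappa_f$ is the curvature of $f$. Its main example is Gaussian process regression with RBF kernels, for which it reports a guarantee close to $100\%$. That conclusion rests on a curvature estimate from [9]. Curvature is small for well-separated locations, but the kernel alone does not make it small.

Constant ratios for (1) are known when $\beta$ is sufficiently small relative to $\alpha$ [5]–[7]. For arbitrary $\beta$, ratios of order $1/r$ are known, where $r=\alpha-\beta$ [5], [8]. The strongest published hardness bound that we know for (1) is $1-1/e$ [5], and it concerns general $f$. A resilient placement problem for Kalman filtering is NP-hard [11].

In this paper, we answer the second and third questions for the RBF kernel in fixed dimension $d\ge2$:

- *Algorithm.* We improve the ratio $1/r$ to $\Omega(r^{-(1-1/d)})$, for all $\beta<\alpha$ and all noise levels.
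- *Matching hardness.* For information gain and fixed $r$, no polynomial-time algorithm improves this order unless P = NP. The hard instances have a polynomially large signal-to-noise ratio.
- *Optimal dependence on curvature.* On such instances in the plane, $1-\kappa$ is the best ratio that can be guaranteed from the curvature bound $\kappa_f\le\kappa$ alone, unless P = NP.

The hardness results come from a gap theorem for point sets, which separates interpolation by low-degree polynomials from collinearity. The closest geometric results that we know are the APX-hardness of selecting points in general position [12] and the recent exclusion of constant factors for hitting lines [13]. We use neither. Our application needs a gap between arbitrarily many collinear points and interpolation in degree $O(r^{1/d})$.

Several tools are borrowed. The link between RBF matrices and polynomials is the *flat limit*; see [14]. Bounding information gain by truncating the kernel goes back to [15]. The reduction uses the discrepancy bound of [16], and regularity arguments in the style of [17], [18]. Its design was suggested by leakage-resilient secret sharing [19] and by the partite construction [20].

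## II. Resilient Sensor Placement with RBF Kernels

*Notation:* $[n]=\{1,\dots,n\}$, $|x|$ is the Euclidean norm, and $g(x|\mathcal S)=g(\mathcal S\cup\{x\})-g(\mathcal S)$. Logarithms are natural unless a base is shown.

**Definition 1 (RBF objective).** For finite $\mathcal S\subset\mathbb R^d$, let $K_{\mathcal S}$ have entries $e^{-|x-y|^2/2}$, for $x,y\in\mathcal S$. Given $s>0$ and $c\ge0$, let

$$g(\mathcal S)=\log\det(I+sK_{\mathcal S}),\qquad f(\mathcal S)=c|\mathcal S|+g(\mathcal S),\qquad L=\log(1+s).\quad\blacktriangle$$

In words, $g$ is twice the information gain at signal-to-noise ratio $s$. If the noise variance is $\sigma^2$ and $c=\log(2\pi e\sigma^2)$, then $f$ is twice the entropy of the measurements.

The function $g$ is non-decreasing and submodular, it increases with $s$, and it equals $L$ on every singleton. We also use the standard fact that $X\mapsto\log\det(I+X)$ is subadditive on positive semi-definite matrices.

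**Problem 1.** Fix $d\ge2$. The input is a finite set $\mathcal V\subset\mathbb Q^d$, rationals $s>0$ and $c\ge0$, and integers $0\le\beta<\alpha\le|\mathcal V|$. The task is to solve (1). We write $r=\alpha-\beta$, and $f^\star$ for the optimal value. $\blacktriangle$

Adding sensors cannot hurt, so we assume $|\mathcal A|=\alpha$. The value of $\mathcal A$ is then the minimum of $f$ over its $r$-subsets.

**Definition 2 (Curvature).** The curvature of $f$ is $\kappa_f=1-\min_{v\in\mathcal V}f(v|\mathcal V\setminus\{v\})/f(\{v\})$. $\blacktriangle$

Here $\kappa_f\le L/(c+L)$. Every marginal gain is at least $(1-\kappa_f)(c+L)$, and $f^\star\le r(c+L)$. Therefore *every* set of $\alpha$ sensors has value at least $(1-\kappa_f)f^\star$, as also follows from [1, Lemma 1].

**Definition 3 (Interpolation).** A set of $r$ points is *$D$-interpolating* if the matrix of values of all monomials of total degree at most $D$ at these points has rank $r$. $\blacktriangle$

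In words, any data on the points can be fitted by a polynomial of degree at most $D$.

## III. Algorithm and Limits of Approximation

### A. Algorithm for resilient sensor placement

For real $D\ge1$, define the length $\delta_D$ by

$$\delta_D^2=\frac{D}{e^{L/(2D)}-1}.$$

For each integer $0\le i\le\log_2r$, fix a dyadic grid of half-open cubes whose side lies in $[\delta_{2^i},4\delta_{2^i}]$. Call its cubes the *level-$i$ cells*. A set is *$(t,\rho)$-spread* if, for every $i<t$, each level-$i$ cell contains at most $\rho\,2^{(i-t)d}$ of its points.

**Algorithm 1.**

1. If $r\le2$, return any $\alpha$ points.
2. If $1+s<r$, partition $\mathbb R^d$ into unit cubes. Select $\alpha$ points one at a time, each from a cube with the fewest selected points among the cubes not yet exhausted. Return them.
3. Otherwise, for all integers $0\le t\le\log_2r$ and $\rho\in[r]$, scan $\mathcal V$ to build an inclusion-maximal $(t,\rho)$-spread set.
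4. Among these sets, take one with at least $\beta+\rho$ points and with $t$ as large as possible. Keep $\beta+\rho$ of its points, add arbitrary points until there are $\alpha$, and return the result.

### B. Performance and matching lower bounds

All proofs are in the Appendix.

**Theorem 1.** For each fixed $d\ge2$ there is a constant $a_d>0$ such that:

1. Algorithm 1 runs in polynomial time and, on every instance of Problem 1, returns a set of value at least $a_d\,r^{-(1-1/d)}f^\star$.
2. Fix $r\ge4$. Unless P = NP, no deterministic polynomial-time algorithm guarantees the value $20d^2\,r^{-(1-1/d)}f^\star$. This holds even for $c=0$ and $s$ bounded by a polynomial in $|\mathcal V|$. $\blacktriangle$

**Theorem 2.** For all $\kappa\in(0,1]$ and $\eta>0$, there is a fixed $r$ with the following property. Unless P = NP, no deterministic polynomial-time algorithm guarantees $(1-\kappa+\eta)f^\star$ on the instances with $d=2$, $\alpha-\beta=r$, $\kappa_f\le\kappa$, and $s$ bounded by a polynomial in $|\mathcal V|$. $\blacktriangle$

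Both lower bounds follow from the next result.

**Theorem 3.** Fix $d\ge2$ and $r\ge3$, and let $D_0=\lfloor2d^2r^{1/d}\rfloor$. Given $\mathcal P\subset\mathbb Z^d$, with coordinates bounded by a polynomial in $|\mathcal P|$, and an integer $r\le\alpha\le|\mathcal P|$, it is NP-hard to distinguish the following cases:

- *(Yes)* Some $\alpha$ points of $\mathcal P$ have all their $r$-subsets $D_0$-interpolating.
- *(No)* Every $\alpha$ points of $\mathcal P$ include $r$ collinear points. $\blacktriangle$

**Remark 1.** By Theorem 2, the curvature term in the bound of [1] can be improved by dropping the factor $(1-e^{-\kappa_f})/\kappa_f$, and no further, even for the motivating application in the plane. Without attacks, the ratio $1-\kappa_f/e-\eta$ is achievable for every $\eta>0$ [10]. $\blacktriangle$

**Remark 2.** A large signal-to-noise ratio is necessary for Theorem 1(2). When $r\ge3$ and $1+s<r$, we show that Algorithm 1 has ratio $\Omega((\log r)^{-(d+1)})$. $\blacktriangle$

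### C. Intuition behind the exponent

At a small scale, a sample of the process resembles a polynomial. The signal-to-noise ratio determines the degree $D$ that can be resolved. Such polynomials have about $D^d$ degrees of freedom in $\mathbb R^d$, but only about $D$ on a line. With $D\approx r^{1/d}$, a good set of $r$ survivors therefore has information gain about $rL$, whereas a collinear set has about $r^{1/d}L$.

Algorithm 1 prevents clustering at every scale, which secures the second amount. Theorem 3 says that also preventing collinearity is NP-hard.

The difficulty in Theorem 3 is that a general hypergraph cannot be drawn with points as vertices and lines as edges. We replace each vertex by a cloud of points. Each edge is represented by many lines, which carry the name of the edge among decoy names. The decoys ensure that a subset of the clouds behaves like a random subset of the vertices.

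**Example 1.** Let $c=0$, $\beta\ge r$ and $1+s\ge r$. Let $\mathcal V$ consist of $\beta$ nearly coincident points and $\alpha$ points far from each other and from that cluster. The algorithm of [1] first takes the $\beta$ best singletons. All singletons tie, so it may take the cluster. The attacker then leaves $r$ cluster points, whose value tends to $\log(1+rs)\le2L$, while $f^\star$ tends to $rL$. Thus, with unfavorable tie-breaking, that algorithm has ratio at most $2/r$ on Problem 1. $\blacktriangle$

## IV. Concluding Remarks & Future Work

Assuming P ≠ NP, we determined the optimal ratio for resilient RBF information gain in each fixed dimension $d\ge2$, up to a factor depending only on $d$. We also showed that a curvature bound $\kappa$ alone supports no guarantee above $1-\kappa$ for the entropy objective in the plane.

These are worst-case statements. The hard instances have densely packed locations and $\beta$ close to $\alpha$, and the polynomials in the reduction have very large degree. The case $d=1$, and the optimal ratio at a bounded signal-to-noise ratio, are not settled here.

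## Appendix: Proofs of Theorems 1–3

We repeatedly use the expansion

$$e^{-|x-y|^2/2}=\sum_{\gamma\in\mathbb N^d}\phi_\gamma(x)\phi_\gamma(y),\qquad\phi_\gamma(x)=e^{-|x|^2/2}\frac{x^\gamma}{\sqrt{\gamma!}}.\tag{2}$$

### A. Proof of Theorem 1(1)

On $r$-sets, $f=cr+g$, so it suffices to treat $c=0$. Let $\mathcal A^\star$ be optimal, with value $g^\star$. For $r\le2$, every set has ratio at least $1/2$, so assume $r\ge3$. Constants in this subsection depend only on $d$.

**Lemma 1.** There is a constant $C\ge1$ such that the following holds whenever $L\ge\log r$ and $D\ge1$. Any set $\mathcal S$ of at most $r$ points in a cube of side $4\delta_D$ has $g(\mathcal S)\le CD^dL$. $\blacktriangle$

*Proof:* Note that $L\ge1$. First let $D\le L$. Then $\delta_D^2\le3De^{-L/(2D)}$. Centering the cube at the origin gives $|x|^2\le12dDe^{-L/(2D)}$ for $x\in\mathcal S$.

Let $J=\lceil24edD\rceil$. The terms of degree at least $J$ in (2) contribute to a diagonal entry of $K_{\mathcal S}$ at most

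$$\sum_{j\ge J}\frac{|x|^{2j}}{j!}\le\sum_{j\ge J}\Big(\tfrac12e^{-L/(2D)}\Big)^j\le e^{-2L}.$$

The other terms form a matrix of rank at most $J^d$ and trace at most $r$. Hence

$$g(\mathcal S)\le J^d\log(1+rs)+rse^{-2L}\le2J^dL+1.$$

If $D>L$, then $\delta_D^2\le2D^2/L$ and $\delta_L^2\ge L$. So the cube is covered by at most $(3D/L)^d$ cubes of side $4\delta_L$. Apply the first case to each and add the bounds. $\square$

**Lemma 2.** If $|x-y_j|\ge\delta_{D_j}$ for all $j\in[l]$, and $\sum_j1/D_j\le1$, then $g(x|\{y_1,\dots,y_l\})\ge L/2$. $\blacktriangle$

*Proof:* Put $\theta_j=1/D_j$ and $\theta_0=1-\sum_{j\ge1}\theta_j$. Let $\varphi_j$ be a feature map for the kernel $e^{-\theta_j|x-y|^2/2}$. Then $\varphi=\bigotimes_{j=0}^l\varphi_j$ is a feature map for the RBF kernel.

Let $u_0=\varphi_0(x)$. For $j\ge1$, let $u_j$ be the normalized component of $\varphi_j(x)$ orthogonal to $\varphi_j(y_j)$. The unit vector $u=\bigotimes_ju_j$ is orthogonal to every $\varphi(y_j)$. Using $1-e^{-z}\ge z/(1+z)$, we get

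$$\langle u,\varphi(x)\rangle^2=\prod_{j\ge1}\big(1-e^{-\theta_j|x-y_j|^2}\big)\ge\prod_{j\ge1}e^{-L/(2D_j)}\ge e^{-L/2}.$$

Thus the posterior variance at $x$ is at least $e^{-L/2}$, even given noise-free observations at the $y_j$. The marginal gain is therefore at least $\log(1+se^{-L/2})\ge L/2$. $\square$

#### 1) The case $1+s\ge r$

Dyadic cubes are nested or disjoint, so the $(t,\rho)$-spread sets form a laminar matroid. Step 3 therefore finds sets of maximum size. The choice $t=0$ always qualifies in step 4. The grids are computable in polynomial time, so the whole algorithm is polynomial.

*The selected $t$ is large.* Write $g^\star=\lambda L$, where $1\le\lambda\le r$. Give a level-$i$ cell the weight $C2^{id}$. Call the cell *heavy* if its weight is at most $\lambda/4$ and it contains more than $4r/\lambda$ times its weight in points of $\mathcal A^\star$.

The inclusion-maximal heavy cells are disjoint, and their total weight is below $\lambda/4$. Otherwise some of them would have total weight in $[\lambda/4,\lambda/2]$. Those cells would contain $r$ points of $\mathcal A^\star$, whose value is at most $\lambda L/2$ by Lemma 1, a contradiction.

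For the same reason, the number $b$ of points of $\mathcal A^\star$ in heavy cells is less than $r$. Adding any $r-b$ other points of $\mathcal A^\star$ to them gives $\lambda\le\lambda/4+r-b$. Hence $\rho:=r-b\ge3\lambda/4$.

Suppose that $2^{td}\le\lambda^2/(6Cr)$. Then all cells of level $i<t$ have weight at most $\lambda/4$. Each contains at most

$$4C2^{id}r/\lambda\le\rho\,2^{(i-t)d}$$

of the $\beta+\rho$ points of $\mathcal A^\star$ outside the heavy cells. These points thus form a $(t,\rho)$-spread set. Since $d\ge2$ and $\lambda\le r$, the selected $t$ satisfies

$$2^t\ge\frac12\Big(\frac{\lambda^2}{6Cr}\Big)^{1/d}\ge\frac{\lambda\,r^{-(1-1/d)}}{2(6C)^{1/d}}.\tag{3}$$

*The survivors are informative.* Now let $(t,\rho)$ be the selected pair. Any attack leaves a $(t,\rho)$-spread set $\mathcal S$ of $\rho$ points.

For $x,y\in\mathcal S$, let $w(x,y)=2^{-i}$, where $i\in\{0,\dots,t\}$ is the largest index with $|x-y|\ge\delta_{2^i}$. If there is no such index, let $w(x,y)=2$.

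A ball of radius $\delta_{2^i}$ meets at most $3^d$ level-$i$ cells. So, for fixed $x$ and uniform $y\in\mathcal S$,

$$\mathbb E\,w(x,y)\le2^{-t}+\sum_{i=0}^t2^{1-i}\,3^d\,2^{(i-t)d}\le5\cdot3^d\,2^{-t}.$$

Sample $x_1,x_2,\dots$ independently and uniformly from $\mathcal S$. For $l\le1+2^t/(10\cdot3^d)$, Markov's inequality gives $\sum_{j<l}w(x_l,x_j)\le1$ with probability at least $1/2$. In that event, $x_l$ adds at least $L/2$ by Lemma 2. Hence $g(\mathcal S)\ge2^tL/(40\cdot3^d)$, and (3) completes this case.

#### 2) The case $1+s<r$

Let $\psi(\mathcal S)=\sum_Q\min(1,s|\mathcal S\cap Q|)$, where $Q$ ranges over the unit cubes. We show that, for $|\mathcal S|\le r$,

$$\Omega(1)\,\psi(\mathcal S)\le g(\mathcal S)\le C(\log r)^{d+1}\psi(\mathcal S).\tag{4}$$

For the upper bound, the trace gives $g(\mathcal S\cap Q)\le s|\mathcal S\cap Q|$. Raising $s$ to $r-1$ and using Lemma 1 with $D=L=\log r$ gives $g(\mathcal S\cap Q)\le C(\log r)^{d+1}$. Now sum over $Q$.

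For the lower bound, group the cubes by their coordinates modulo a large constant. Keep the group that contributes most to $\psi(\mathcal S)$. Index its occupied cubes by $Q$, and put $m_Q=|\mathcal S\cap Q|$.

Let $\bar K_{QQ'}$ be the average of the kernel over $(\mathcal S\cap Q)\times(\mathcal S\cap Q')$, and let $a=e^{-d/2}/2$. The diagonal entries of $\bar K$ are at least $2a$. For a large enough modulus, its off-diagonal row sums are at most $a$. Hence $\bar K\succeq aI$.

Compress $K_{\mathcal S}$ to the orthonormal vectors $\mathbf 1_{\mathcal S\cap Q}/\sqrt{m_Q}$. The resulting matrix dominates $a\operatorname{diag}(m_Q)$, so $g(\mathcal S)\ge\sum_Q\log(1+asm_Q)$. This proves (4).

Step 2 maximizes $\sum_Q\min(|\mathcal A\cap Q|,j)$ for every integer $j$ simultaneously. Consequently, for every $l$, it minimizes the sum of the $l$ largest cube counts.

Let $\mathcal S^\star$ consist of $r$ points of $\mathcal A^\star$, taken from its fullest cubes first. The counts of $\mathcal S^\star$ majorize those of any $r$-subset $\mathcal S$ of the output. By concavity, $\psi(\mathcal S)\ge\psi(\mathcal S^\star)$. Then (4) gives $g(\mathcal S)=\Omega((\log r)^{-(d+1)})\,g^\star$, which suffices because $d\ge2$. $\blacksquare$

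### B. Proof of Theorem 3

Constants in this subsection depend only on $d$ and $r$.

#### 1) A hard hypergraph problem

We use the following standard consequence of the PCP theorem and parallel repetition [21], [22]. A label cover instance consists of a simple bipartite graph and a map $\varphi_{uw}$ from left labels to right labels for each edge $uw$. A labeling satisfies $uw$ if $\varphi_{uw}$ sends the label of $u$ to the label of $w$. For each fixed $\theta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a $\theta$ fraction of the edges can be satisfied. This holds with a left-regular graph, and with degrees and label sets bounded in terms of $\theta$.

**Lemma 3.** There is a constant $\Delta$ for which the following is NP-hard. Given $n$ and an $r$-uniform hypergraph with maximum degree at most $\Delta$ and between $n$ and $\Delta n$ vertices, distinguish:

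- *(Yes)* There are $n$ vertices, no two of which lie in a common edge.
- *(No)* Every set of more than $n/2$ vertices contains an edge. $\blacktriangle$

*Proof:* Take $\theta=1/(2r^2)$, and let $n$ be the number of left vertices. We use the usual conflict graph [23]. Its vertices are the pairs $(u,a)$ of a left vertex and a label. Two pairs conflict if they give different labels to the same $u$, or imply different labels for a common right neighbor. The hyperedges are the $r$-sets of pairwise conflicting vertices. All degrees are bounded, and a satisfying labeling gives the Yes case.

Suppose that $\mathcal X$ contains no hyperedge. It then gives fewer than $r$ labels to each left vertex and implies fewer than $r$ labels for each right vertex. Choosing labels at random from these lists satisfies an expected fraction at least $|\mathcal X|/(r^2n)$ of the edges. In the No case of label cover, this forces $|\mathcal X|\le n/2$. $\square$

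Call the edges of this hypergraph *full*. Add distinct singleton edges until every vertex lies in exactly $\Delta$ edges. Greedily assign colors $k(v)\in[M]$, with $M=r\Delta$, so that vertices in a common edge have distinct colors. Put $m=M-1$.

#### 2) Blocks and their names

Let $p$ be the least prime that exceeds both the number of edges and a constant chosen later. Identify the edges with distinct elements of $\mathbb F_p$.

A *share* is an element of $\Sigma=\mathbb F_p\times\mathbb F_p^{2^{m+1}}$. A *block* is an $m$-tuple $y=(y^1,\dots,y^m)$ of shares $y^i=(u_i,w_i)$. Define

$$\operatorname{name}(y)=\sum_{i=1}^mu_i+\sum_{l=1}^{2^{m+1}}\prod_{i=1}^mw_{il}\in\mathbb F_p.$$

Because of the terms $u_i$, all names are equally frequent. Moreover, any $m-1$ shares of a uniform block with a prescribed name are uniform.

A *cylinder intersection* in one or several blocks is a set $\mathcal C_1\cap\dots\cap\mathcal C_m$, where membership in $\mathcal C_i$ does not depend on the $i$-th shares of those blocks. Cylinder intersections are closed under intersection, and under fixing some of the blocks.

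**Lemma 4 (after [16]).** For a uniform block $y$, a cylinder intersection $\mathcal C$, and $e\in\mathbb F_p$,

$$\big|\Pr[y\in\mathcal C\mid\operatorname{name}(y)=e]-\Pr[y\in\mathcal C]\big|\le m^2/p.\quad\blacktriangle$$

*Proof:* Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. Apply Cauchy–Schwarz once for each share. This removes the $m$ cylinders, and the terms $u_i$ cancel, leaving

$$\big|\mathbb E\,\mathbf 1_{\mathcal C}\,\chi(\operatorname{name}(y))\big|^{2^m}\le\mathbb E\,\chi\Big(\sum_l\prod_i(w_{il}-w'_{il})\Big)\le(m/p)^{2^{m+1}}.$$

For the last step, the terms for different $l$ are independent. Each contributes the probability that a product of $m-1$ uniform elements is zero. Expanding the indicator of $\operatorname{name}(y)=e$ in characters now bounds the difference by $(p-1)(m/p)^2$. $\square$

#### 3) The point set

Let $N$ be a constant chosen later, and let $T=M(N-1)+1$. A *layout* $\tau$ partitions $[T]$ into one position $*$ and sets $W_1,\dots,W_M$ of size $N-1$. A *state* is $\omega=(\tau,y_1,\dots,y_T)$, with one block in each position.

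For $t\in[M]$ and $i\in[m]$, let $h(t,i)\in[M]$ be congruent to $t+i$ modulo $M$. Thus $i\mapsto h(t,i)$ is a bijection onto $[M]\setminus\{t\}$.

For each color $k$, we define a vector $x_k(\omega)$. Its coordinates are grouped into *slots*:

- Slot $t\in[M]$ has a coordinate for each $(N-1)$-subset of $[T]$. The coordinate $W_t$ equals $t-k$, and the others are zero.
- Slot $(j,i)\in[T]\times[m]$ has a coordinate for each element of $\Sigma$. The coordinate $y_j^i$ equals $1$ if $j=*$, and equals $\dfrac{h(t,i)-k}{h(t,i)-t}$ if $j\in W_t$. The others are zero.

Every coordinate is affine in $k$. Hence **$x_1(\omega),\dots,x_M(\omega)$ are distinct collinear points.**

A point *shows* the index of the nonzero coordinate of a slot, if there is one. Put $O_k=W_k\cup\{*\}$. The point $x_k(\omega)$ shows exactly:

- the sets $W_t$ for $t\ne k$, which determine $O_k$;
- all shares of the blocks in $O_k$, each with coordinate value $1$;
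- for $j\in W_t$ with $t\ne k$, all shares of $y_j$ except the one with $h(t,i)=k$.

The point determines $k$ and these data, and is determined by them. In particular, it does not reveal which position of $O_k$ is $*$.

The *cloud* of a vertex $v$ is

$$\mathcal P_v=\{x_{k(v)}(\omega):\ \operatorname{name}(y_j)\text{ is an edge containing }v\text{ for all }j\in O_{k(v)}\}.$$

An edge has at most one vertex of each color, so the clouds are disjoint. They have a common size $Z$, which is polynomial in $p$. Let $\widehat{\mathcal P}$ be their union, and let $\alpha=nZ$.

#### 4) The No case

For a vertex $v$, let $\nu_v$ be the uniform distribution on blocks whose name is an edge containing $v$. For an edge $e$, define a distribution $\mathcal L_e$ on states. The layout is uniform and, given the layout, the blocks are independent:

- $y_*$ is uniform among the blocks named $e$;
- $y_j\sim\nu_v$ for $v\in e$ and $j\in W_{k(v)}$;
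- all other blocks are uniform.

Let $\mathcal L_0$ be the uniform distribution on states. For $\mathcal A\subseteq\widehat{\mathcal P}$, let $a_v(\omega)$ be the indicator of $x_{k(v)}(\omega)\in\mathcal A\cap\mathcal P_v$.

**Lemma 5.** Let $\eta=1/(8\Delta^2)$. If the constant $N$, and then $p$, are large enough, the following holds for every $\mathcal A$. There are functions $b_v$ from states to $[0,1]$ such that, for every edge $e$ and every $U\subseteq e$,

$$\Big|\mathbb E_{\mathcal L_e}\prod_{v\in U}a_v-\mathbb E_{\mathcal L_0}\prod_{v\in U}b_v\Big|\le\eta.\quad\blacktriangle$$

*Proof:* Let $1/\varepsilon$ be a large integer, and put $q=\varepsilon^{-2}$. Call a $[0,1]$-valued function of the state *$k$-local* if it depends only on $\tau$ and $x_k(\omega)$. We use three observations.

**(i)** Fix $\tau$ and all blocks outside $W_k$. A product of local functions of colors other than $k$ is then an average of indicators of cylinder intersections in the blocks of $W_k$. Indeed, color $h(k,i)$ does not see their $i$-th shares, and each factor is an average of indicators of its level sets.

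**(ii)** A $[0,1]$-valued function determined by membership in $l$ cylinder intersections is a linear combination of indicators of cylinder intersections, with absolute coefficients summing to at most $3^l$. This follows by expanding each atom by inclusion–exclusion. By Lemma 4, changing one block from a prescribed name, or from $\nu_v$, to uniform changes the expectation of such a function by at most $3^lm^2/p$. The same bound holds if the function is multiplied by an average of indicators of cylinder intersections.

**(iii)** Let $a$ be $[0,1]$-valued and let $\mathcal F$ be a partition. If $|\mathbb E(a-\mathbb E[a|\mathcal F])\mathbf 1_{\mathcal C}|>\varepsilon$, then refining $\mathcal F$ by $\mathcal C$ raises $\mathbb E(\mathbb E[a|\mathcal F]^2)$ by more than $\varepsilon^2$. Such refinements can therefore occur at most $q$ times. We define conditional expectations to be zero on atoms of probability zero.

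*Step 1: Regularizing $a_v$.* Let $k=k(v)$. The *context* of $x_k(\omega)$ consists of the sets $W_t$ with $t\ne k$ and the shown shares outside $O_k$. For each fixed context, regard $a_v$ as a function of the $N$ blocks in $O_k$, distributed independently according to $\nu_v$.

For $j\in O_k$, a *$j$-test* is a set of $N$-tuples of blocks that becomes a cylinder intersection in the other blocks whenever $y_j$ is fixed.

Start with the trivial partition $\mathcal F$. While some unmarked $j$ has a $j$-test $\mathcal C$ satisfying the inequality in (iii), refine by $\mathcal C$ and mark $j$. At most $q$ positions are marked. Let $a'_v=\mathbb E[a_v|\mathcal F]$ at the end. This is a $k$-local function, defined on all states, and it does not depend on $e$ or $U$.

Under $\mathcal L_e$, replace $a_v$ by $a'_v$ for one $v\in U$ at a time. Given the context, $*$ is uniform in $O_k$, so it is marked with probability at most $q/N$.

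Now condition on $\tau$ and all blocks outside $O_k$, with $*$ unmarked. The blocks of $O_k$ have density $\Delta\cdot\mathbf 1[\operatorname{name}(y_*)=e]$ relative to $\nu_v^N$. By (i), this indicator times the other factors is an average of indicators of $*$-tests. So the replacement changes the conditional expectation by at most $\Delta\varepsilon$. The total error of this step is at most $r(\Delta\varepsilon+q/N)$.

*Step 2: Making $y_*$ uniform.* No context involves $y_*$. Hence the event that $*$ is marked for some $v\in U$ does not depend on $y_*$, and it has probability at most $rq/N$.

Outside this event, every test used to define the functions $a'_v$ is a $j$-test with $j\ne*$. Once everything except $y_*$ is fixed, such a test is a cylinder intersection in $y_*$. Thus $\prod_{v\in U}a'_v$ is determined by at most $rq$ cylinder intersections. By (ii), making $y_*$ uniform costs at most $rq/N+3^{rq}m^2/p$.

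*Step 3: Making the other blocks uniform.* For each $v$, fix $\tau$, the context and $y_*$. Regard $a'_v$ as a function of the blocks in $W_{k(v)}$ under $\nu_v^{N-1}$. Starting from the trivial partition, refine by cylinder intersections as in (iii) until no further refinement is possible. Let $b_v$ be the resulting conditional expectation of $a'_v$. It is $k(v)$-local and does not depend on $e$ or $U$.

Process the vertices $v\in e$ in turn. If $v\in U$, first replace $a'_v$ by $b_v$, which costs at most $\varepsilon$ by (i). Then, whether or not $v\in U$, make the blocks in $W_{k(v)}$ uniform one at a time. By (i) and (ii), each block costs at most $3^qm^2/p$.

The distribution is now $\mathcal L_0$, and the total error is at most

$$r(\Delta+1)\varepsilon+\frac{2rq}{N}+(rN+1)\,3^{rq}\,\frac{m^2}{p}.$$

Choose $\varepsilon$, then $N$, then the lower bound on $p$, so that each term is at most $\eta/3$. $\square$

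Suppose now that $\mathcal A$ contains no $r$ collinear points. For every full edge $e$, the product $\prod_{v\in e}a_v$ is identically zero. Lemma 5 gives $\mathbb E_{\mathcal L_0}\prod_{v\in e}b_v\le\eta$.

If $e$ is a uniform edge containing $v$ and $\omega\sim\mathcal L_e$, then $x_{k(v)}(\omega)$ is uniform on $\mathcal P_v$. Here we use that each block outside $O_{k(v)}$ has a hidden share, so its shown shares are uniform. Lemma 5 with $U=\{v\}$ gives $\mathbb E_{\mathcal L_0}b_v\ge|\mathcal A\cap\mathcal P_v|/Z-\eta$.

Draw $\omega\sim\mathcal L_0$, and select each vertex $v$ independently with probability $b_v(\omega)$. Then delete one vertex from each completely selected full edge. There are at most $\Delta n$ vertices and $\Delta^2n$ edges. The remaining set contains no full edge, and its expected size is at least

$$|\mathcal A|/Z-2\eta\Delta^2n=|\mathcal A|/Z-n/4.$$

In the No case of Lemma 3, this is at most $n/2$, so $|\mathcal A|<\alpha$. Thus every $\alpha$ points of $\widehat{\mathcal P}$ include $r$ collinear points.

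#### 5) The Yes case

Let $\mathcal X$ consist of $n$ vertices, no two in a common edge. The set $\mathcal A^\star=\bigcup_{v\in\mathcal X}\mathcal P_v$ has $\alpha$ points.

**Lemma 6.** For every $\mathcal S\subseteq\mathcal A^\star$ with $|\mathcal S|\ge3$, some coordinate is nonzero on at least one and at most half of the points of $\mathcal S$. $\blacktriangle$

*Proof:* It suffices to find a slot in which two points show different indices, since the rarer index is then a suitable coordinate. Suppose that three distinct points of $\mathcal S$ never disagree in this way.

Two of them cannot have the same color. Otherwise they would show the same sets $W_t$, hence have the same nonempty slots, and hence coincide.

So there are three distinct colors. Every pair $W_t,W_{t'}$ is then shown by one of the points. The sets $W_1,\dots,W_M$ are therefore well defined and pairwise disjoint, and they leave exactly one position uncovered. All three points show the entire block at that position, and they agree on it. Its name is an edge containing three vertices of $\mathcal X$, a contradiction. $\square$

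Let $\pi=(\pi_{a\mu})$ be a matrix of indeterminates, with rows $a\in[d]$ and one column for each coordinate $\mu$.

**Lemma 7.** For every $r$-subset $\mathcal S\subseteq\mathcal A^\star$, the set $\pi\mathcal S$ is $D_0$-interpolating over the field $\mathbb Q(\pi)$. $\blacktriangle$

*Proof:* We first prove a halving claim. For each $\mathcal S'\subseteq\mathcal S$ with $l=|\mathcal S'|\ge2$, some polynomial of degree at most $dl^{1/d}$ is nonzero at $\pi x$ for at least one and at most $l/2$ points $x\in\mathcal S'$.

Let $F$ be a nonzero polynomial of least degree that vanishes on $\pi\mathcal S'$. Counting monomials gives $\deg F\le dl^{1/d}$. Choose $a$ with $\partial_aF\ne0$. By minimality, the set

$$\mathcal S''=\{x\in\mathcal S':(\partial_aF)(\pi x)\ne0\}$$

is nonempty. Let $G_\mu$ be obtained from $-F$ by differentiating its coefficients with respect to $\pi_{a\mu}$. Differentiating the identity $F(\pi x)=0$ with respect to $\pi_{a\mu}$ gives

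$$G_\mu(\pi x)=x_\mu\,(\partial_aF)(\pi x)\quad\text{for all }x\in\mathcal S',\qquad\deg G_\mu\le\deg F.$$

There are three cases:

- If $|\mathcal S''|\ge3$, use $G_\mu$, with $\mu$ given by Lemma 6 for $\mathcal S''$.
- If $\mathcal S''=\{x,x'\}$, choose $\mu$ with $x_\mu\ne x'_\mu$ and use $G_\mu-x'_\mu\partial_aF$.
- If $|\mathcal S''|=1$, use $\partial_aF$.

This proves the claim. Apply it repeatedly to the points at which the last polynomial is nonzero, and multiply the polynomials. For any nonempty $\mathcal S'\subseteq\mathcal S$, the product is nonzero at exactly one point of $\mathcal S'$. Its degree is at most

$$dr^{1/d}\sum_{i\ge0}2^{-i/d}\le2d^2r^{1/d}.$$

Start with $\mathcal S$, remove the isolated point, and repeat. This gives $r$ polynomials of degree at most $D_0$ whose evaluation matrix is triangular with nonzero diagonal. $\square$

#### 6) Projection to $\mathbb Z^d$

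Multiply $\widehat{\mathcal P}$ by $M!$, so that its coordinates are integers. List the following nonzero polynomials in $\pi$:

- for each $r$-subset of $\widehat{\mathcal P}$, a nonzero $r\times r$ minor of its degree-$D_0$ evaluation matrix, if one exists;
- for each pair of distinct points $x,x'$, the first entry of $\pi(x-x')$.

Each point has boundedly many nonzero coordinates, all of bounded size. So each listed polynomial has bounded degree and boundedly many variables, and the list is computable in polynomial time.

Substitute positive integers for the variables one at a time, keeping every listed polynomial nonzero. At each step, a polynomial excludes at most as many values as its degree. Values of size $O(|\widehat{\mathcal P}|^r)$ therefore suffice.

The resulting map is injective on $\widehat{\mathcal P}$, preserves collinearity, and preserves the interpolation property of Lemma 7. Its image $\mathcal P$ satisfies Theorem 3. $\blacksquare$

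### C. Proofs of Theorem 1(2) and Theorem 2

Let $(\mathcal P,\alpha)$ be an instance from Theorem 3. Let the positive integer $B$, polynomial in $|\mathcal P|$, bound the norms of its points. Fix an integer $D>D_0$ and a large integer constant $C'\ge4$. Set

$$\zeta=\frac1{C'B^2},\qquad\mathcal V=\zeta\mathcal P,\qquad s=\zeta^{-2D},\qquad\beta=\alpha-r.$$

Then $s$ is polynomial in $|\mathcal V|$.

**Lemma 8.** If $C'$ is large enough in terms of $d,r,D$, then every $r$-subset $\mathcal S\subseteq\mathcal P$ satisfies:

1. If $\mathcal S$ is $D_0$-interpolating, then $g(\zeta\mathcal S)\ge\big(r(1-D_0/D)-1\big)L$.
2. If $\mathcal S$ is collinear, then $g(\zeta\mathcal S)\le(D+1)L$. $\blacktriangle$

*Proof:* Write $\ell=\log(1/\zeta)$, so that $2D\ell\le L\le2D\ell+1$. The $O(1)$ terms below depend only on $d,r,D$.

For part 1, choose $r$ monomials of degree at most $D_0$ whose evaluation determinant on $\mathcal S$ is nonzero. This determinant is an integer. Keeping only the corresponding terms in (2) gives

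$$\det K_{\zeta\mathcal S}\ge e^{-r}(D_0!)^{-r}\zeta^{2rD_0}.$$

Hence $g(\zeta\mathcal S)\ge\log\det(sK_{\zeta\mathcal S})\ge2r(D-D_0)\ell-O(1)$.

For part 2, the kernel is invariant under isometries. So we may place $\zeta\mathcal S$ on the real axis, within distance $2B\zeta\le\sqrt\zeta$ of the origin. In the one-dimensional version of (2), the term of degree $j$ gives a rank-one matrix of trace at most $r\zeta^j$. Therefore

$$g(\zeta\mathcal S)\le\sum_{j\ge0}\log(1+r\zeta^{j-2D})\le D(2D+1)\ell+O(1).$$

Taking $C'$ large makes $L$ large enough to absorb both $O(1)$ terms. $\square$

*Proof of Theorem 1(2):* Take $c=0$ and $D=2D_0$. In the Yes case, $f^\star\ge(r/2-1)L\ge rL/4$. A solution containing $r$ collinear points has value at most $(2D_0+1)L$, which is less than $20d^2r^{-(1-1/d)}f^\star$.

An algorithm with the stated guarantee must therefore return $\alpha$ points with no $r$ collinear in the Yes case. In the No case, no such points exist. Checking its output for collinearity distinguishes the two cases in polynomial time. $\blacksquare$

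*Proof of Theorem 2:* Fix a small $\eta'\in(0,\kappa)$. Take $d=2$ and $D=\lceil\sqrt{rD_0}\,\rceil$. Since $D_0=O(\sqrt r)$, both $D_0/D$ and $D/r$ tend to zero as $r$ grows. For a large fixed $r$, Lemma 8 gives $g\ge(1-\eta')rL$ on interpolating sets and $g\le\eta'rL$ on collinear sets.

Choose a rational $c\ge0$ with $\kappa-\eta'\le L/(c+L)\le\kappa$. Then $\kappa_f\le\kappa$. In the Yes case, $f^\star\ge(1-\eta')\,r(c+L)$. A solution containing $r$ collinear points has value at most $(1-\kappa+2\eta')\,r(c+L)$.

For small enough $\eta'$, the ratio of these bounds is less than $1-\kappa+\eta$. The same collinearity check again distinguishes the two cases. $\blacksquare$
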